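# Level Statistics Beyond the Tenfold Way in Gaussian Ensembles with a Semicircular Density of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Altland and Zirnbauer conjectured that the ten ensembles associated with Cartan's symmetric spaces exhaust the universality classes of disordered single-particle systems in the ergodic limit. In each of the ten symmetry classes we construct Gaussian mean-field Hamiltonians whose density of states is Wigner's semicircle and whose states at the band center are delocalized, but whose level statistics there is not on that list. The Hamiltonians describe a chaotic dot coupled to a flat band: one diagonal block vanishes, and the mean hopping is tuned to a critical strength. The limiting level process is described exactly, and its asymptotic density agrees with the semicircle law. The probability of a level within $\omega$ of the origin is of order $\omega^{1/2}$, which excludes every finite superposition of the ten known statistics. Each symmetry class contains a continuum of inequivalent limits. Up to scale, they depend neither on the form of the critical mean hopping nor, under a moment condition, on the distribution of the matrix elements of the dot.

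## I. Introduction

Dyson's threefold way [1] ties the level statistics of a complex quantum system to its behavior under time reversal. Symmetries that reverse the sign of the energy single out the origin of the spectrum and produce further statistics there. Three such classes came from the Dirac operator of QCD [2]. Altland and Zirnbauer [3] found four more in metallic dots coupled to superconductors. They matched the resulting ten classes with the large families of symmetric spaces and conjectured that the ergodic limit admits no other universality class.

The conjecture has a kinematic and a dynamical part. The kinematic part says that there are only ten *symmetry* classes, and was proved by Heinzner, Huckleberry and Zirnbauer [4]. The dynamical part says that these classes account for all universal *level statistics*. It is supported by many theorems, among them bulk universality for Wigner-type matrices [5] and, outside finitely many energies, for noncomposite polynomials in Wigner matrices [6].

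The familiar departures from the ten statistics have visible causes. At edges and cusps the mean density vanishes. In products of random matrices [7], and in centered block matrices with enough vanishing blocks [8,9], it diverges. Crossover ensembles [10] contain a symmetry-breaking parameter that shrinks with the matrix size. One can also change the statistics by inserting a power of $|\det H|$ into the probability measure [11], at the price of correlating all matrix elements. This suggests a concrete form of the dynamical conjecture. Take a Gaussian mean-field Hamiltonian with independent bonds and no weak-coupling parameter. At an energy where the mean density is analytic and positive and the states are delocalized, its statistics should be one of the ten, or a superposition of them.

In the present paper we show that this statement is false in every symmetry class. Our system is a chaotic dot with Hamiltonian $W$, coupled by a real hopping matrix $Q$ to as many further sites, all at zero energy:

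$$
H=\begin{pmatrix}W&Q\\ Q^{T}&0\end{pmatrix},\qquad
H^{-1}=\begin{pmatrix}0&Q^{-T}\\ Q^{-1}&-Q^{-1}WQ^{-T}\end{pmatrix}. \tag{1}
$$

The hopping has a deterministic and a random part. At a critical ratio of the two, the smallest singular values of $Q$ are of order $N^{-3/4}$, where $N$ is the number of sites of the dot. The matrix elements of $W$ are of order $N^{-1/2}$. The largest eigenvalues of $H^{-1}$ are then of order $N^{3/4}N^{-1/2}N^{3/4}=N$. Two anomalous factors thus combine to give the ordinary bulk level spacing, while the statistics retains the memory of both.

The closest earlier model is that of Ebke and Krüger [9]. They computed the microscopic density for (1) with centered complex hopping, where the mean density diverges, and conjectured a relation to a matrix product. The small singular values of critical hopping are described in the complex case by the hard-edge Pearcey process [12], and were studied in the real case in [13,14]. We need their joint limit in a trace-norm sense and derive it here.

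Two restrictions should be kept in mind. First, the new statistics requires the vanishing block, a centered $W$ and the critical tuning; we claim no stability against general perturbations. Second, the low-lying states are delocalized over the flat band, and their weight on the dot tends to zero. Reference [3] does not define the ergodic limit mathematically. Our result does not address a reading that requires such stability, or a positive local density of states on every site.

The paper is organized as follows. Section II describes the ten symmetry classes in a uniform way. Section III defines the ensembles and states the results. The mean density is computed in Sec. IV, the small singular values of $Q$ in Sec. V, and the level statistics in Sec. VI. Section VII concludes, and three technical steps are carried out in the appendices.

## II. Symmetry Classes

Each site carries an internal space $\mathbb C^d$ of spin, particle-hole or sublattice indices. Every class is specified by two sets $\mathcal S,\mathcal A$ of tensor products of Pauli matrices. In Table 1, $x$ stands for $\sigma_x$, $0$ for the unit matrix, $xy$ for $\sigma_x\otimes\sigma_y$, and so on.

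| Class | $d$ | $\mathcal S$ | $\mathcal A$ |
|---|---|---|---|
| A | 1 | $0$ | $0$ |
| AI | 1 | $0$ | none |
| AII | 2 | $0$ | $x,y,z$ |
| AIII | 2 | $x,y$ | $x,y$ |
| BDI | 2 | $x$ | $y$ |
| CII | 4 | $x0,yx,yy,yz$ | $y0,xx,xy,xz$ |
| D | 2 | $y$ | $0,x,z$ |
| C | 2 | $x,y,z$ | $0$ |
| DIII | 4 | $xy,yy$ | $x0,xx,xz,y0,yx,yz$ |
| CI | 2 | $x,z$ | none |

*Table 1*

Let $S_P$ and $T_P$ be independent infinite real Gaussian matrices, symmetric and antisymmetric respectively. Their entries are centered and independent up to symmetry, with variance 1 off the diagonal and variance 2 on the diagonal of $S_P$. Put

$$
G=(|\mathcal S|+|\mathcal A|)^{-1/2}\Big(\sum_{P\in\mathcal S}S_P\otimes P+i\sum_{P\in\mathcal A}T_P\otimes P\Big). \tag{2}
$$

The restriction $G^{(N)}$ to $N$ sites is the standard Gaussian ensemble of the class, written in the Majorana basis for D and in the chiral basis for DIII. Its law is invariant under real orthogonal transformations of the sites. Since $\mathcal S$ is never empty, the diagonal $d\times d$ block $G_{11}$ is almost surely nonzero.

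We take $W=\sqrt{w/N}\,G^{(N)}$ with $w>0$. Matrices such as $Q$ act on the sites and as the identity on $\mathbb C^d$.

The ensemble (1) has exactly the symmetries of $W$. Suppose $U=1\otimes u$ is unitary or antiunitary and $UWU^{-1}=\pm W$. Since $Q$ is real, $U\oplus(\pm U)$ maps $H$ to $\pm H$, and it has the same square as $U$. Conversely, a symmetry of all the matrices $H$ is a symmetry of their differences $W\oplus0$. It therefore restricts to a symmetry of the dot, and this restriction determines it because $Q$ is invertible.

## III. Random-Matrix Ensembles

We write $\operatorname{tr}$ for the normalized trace, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\Delta$ for the Vandermonde determinant. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. Levels are counted with multiplicity.

### A. Critical hopping

Let $X$ be an $n\times n$ matrix with independent real $N(0,1/n)$ entries. Let $A$ be real and deterministic, and put $B=A^TA$. We call $q=X-A$ *critical with parameter $a$* if, as $n\to\infty$,

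$$
\|A\|+\|A^{-1}\|=O(1),\qquad \operatorname{tr}B^{-1}=1+o(n^{-1/2}),\qquad \operatorname{tr}B^{-2}\to a. \tag{3}
$$

The simplest example is $A=1$, with $a=1$.

Fix $f\in[\frac12,1]$ and put $f_1=f$, $f_2=1-f$. We take $Q=q_1\oplus q_2$, where $q_1,q_2$ are critical with the same $a$ and have sizes $n_1=\lceil fN\rceil$ and $n_2=N-n_1$. For $f=1$ the second block is absent. The matrices $W,q_1,q_2$ are independent.

The *semicircle ensemble* is the special case where $w=2$, each $A$ is diagonal, and the spectral law of $B$ tends to the Marchenko–Pastur law

$$
\nu(db)=\frac{\sqrt{6b-b^2-1}}{2\pi b}\,db,\qquad |b-3|\le2\sqrt2. \tag{4}
$$

This law has $\int b^{-1}d\nu=1$ and $\int b^{-2}d\nu=2$. Taking its quantiles for $B$ and rescaling so that $\operatorname{tr}B^{-1}=1$ gives (3) with $a=2$.

### B. The limiting levels

For even $p=2r$, let $\sigma$ be a random positive definite real symmetric $p\times p$ matrix with density proportional to

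$$
(\det\sigma)^{-1/2}e^{-\operatorname{Tr}\sigma^2/4}\int_{\mathbb R_+^r}\Delta(\tau)^4\prod_{j=1}^r e^{-\tau_j^2/2}\det(\sigma+\tau_j)\,d\tau_j. \tag{5}
$$

We show in Sec. V that there is a random summable sequence $\xi_1\ge\xi_2\ge\dots>0$, unique in law, such that

$$
\sum_k\xi_k\,\gamma_k\gamma_k^T\ \overset{\rm law}{=}\ \sigma^{-1}\qquad\text{for every even }p. \tag{6}
$$

Here the $\gamma_k$ are standard Gaussian vectors in $\mathbb R^p$, independent of each other and of $\xi$.

Take two independent copies $\xi^{(1)},\xi^{(2)}$, independent of $G$. Let $D$ be the positive diagonal operator whose square has the entries $f_j^{3/2}\xi_k^{(j)}$, with $j=2$ omitted if $f=1$. Then

$$
K=DGD \tag{7}
$$

is almost surely a Hermitian Hilbert–Schmidt operator. Define $\Lambda_f$ as the point process of the reciprocals of its nonzero eigenvalues.

### C. Results

**Theorem 1.** *Fix any of the ten symmetry classes and $f\in[\frac12,1]$. Let $H$ be the semicircle ensemble. As $N\to\infty$:*

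*(a) The spectral distribution of $H$ converges in probability to the semicircle law $\sqrt{16-E^2}\,dE/8\pi$.*

*(b) For fixed $L$, the largest component of any normalized eigenvector with energy $|E|\le L/N$ is $O_P(N^{-1/2}\log N)$.*

*(c) The point process of eigenvalues of $NH$ converges in law to $\Lambda_f$.*

*The limit has the following properties:*

*(d) $\#(\Lambda_f\cap[-\omega,\omega])/2\omega\to d/\pi$ in probability as $\omega\to\infty$. This is the density predicted by (a).*

*(e) With a constant $C>0$ depending only on the symmetry class,*

$$
\mathbb P\big(\Lambda_f\cap[-\omega,\omega]\neq\emptyset\big)\sim C\,\big[f^{3/4}+(1-f)^{3/4}\big]\,\omega^{1/2}\qquad(\omega\to0). \tag{8}
$$

**Corollary.** *No $\Lambda_f$ is a finite superposition, independent or not, of rescaled copies of the ten standard level processes, including their variants with exact zero modes. Within a symmetry class, different values of $f$ give different laws, even after a change of energy unit.*

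Indeed, in each standard process the mean density of nonzero levels behaves as $|\omega|^\alpha$ near the origin, with an integer $\alpha\ge0$ [3,15]. In a finite superposition, the probability of a nonzero level in $[-\omega,\omega]$ is therefore $O(\omega)$. This contradicts (8), since $0\notin\Lambda_f$. Equation (8) corresponds instead to $\alpha=-\frac12$. For the second statement, (d) fixes the energy unit, and the bracket in (8) is strictly decreasing on $[\frac12,1]$.

The next theorem justifies calling these limits universality classes.

**Theorem 2.** *For any $w>0$ and any critical hopping with parameter $a$, the eigenvalues of $N\sqrt{w/a}\,H$ converge in law to $\Lambda_f$. This remains true under either or both of the following changes:*

*(a) The independent entries of $S_P$ and $T_P$ in $W$ have any centered laws with the same variances and uniformly bounded third absolute moments.*

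*(b) In the case $A=1$, the entries of $\sqrt n\,X$ are independent copies of a fixed real variable with mean 0, variance 1, a bounded density and all moments finite.*

## IV. Mean Density of States

### A. Pastur's equation

We use the following standard fact twice. Let $b$ be a deterministic real symmetric $N\times N$ matrix. Assume that its spectrum lies in a fixed compact subset of $(0,\infty)$ and that its spectral law tends to $\pi_0$. Then, for continuous $F$ and in probability,

$$
\operatorname{tr}F(b)(b+iW)^{-1}\to\int\frac{F(b)}{b+t}\,d\pi_0,\qquad t=w\int\frac{d\pi_0}{b+t},\quad t>0. \tag{9}
$$

The internal space causes no difficulty here. The normalized Wigner matrices $S_P,iT_P$ are asymptotically free semicircular elements, free from $b$ [16, Sec. 5.4]. Since $P^2=1$, the Pauli matrices drop out of every noncrossing pairing, so $W$ acts as a single semicircular element of variance $w$. Summing the noncrossing pairings gives (9) with $b+c$ in place of $b$ for large $c$. Analytic continuation gives $c=0$.

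### B. The semicircle law

Suppose the spectral law of $B$ tends to a law $\nu$ in both blocks, and put $h(s)=\int(b+s)^{-1}d\nu$. By the theorem of Dozier and Silverstein [17], $\operatorname{tr}(QQ^T+\delta^2)^{-1}$ converges for $\delta>0$ to a number $g>0$ satisfying

$$
\frac g{1+g}=h(s),\qquad s=\delta^2(1+g)^2. \tag{10}
$$

Let $\eta>0$ and $b=\eta+QQ^T/\eta$. By the Schur complement formula, the diagonal blocks of $(H-i\eta)^{-1}$ are

$$
i(b+iW)^{-1}\qquad\text{and}\qquad \frac i\eta-\frac i{\eta^2}Q^T(b+iW)^{-1}Q .
$$

Apply (9) conditionally on $Q$, and set $\delta^2=\eta(\eta+t)$. Then $t=w\eta g$, and the normalized traces of the two blocks tend to $i\eta g$ and $i\delta^2g/\eta$. Hence $\operatorname{tr}(H-i\eta)^{-1}\to iy$, where

$$
y=\tfrac12\eta g(2+wg),\qquad \delta^2=\eta^2(1+wg). \tag{11}
$$

For the law (4) one has $1/h=s+2/(1+h)$. Equation (10) then becomes $\delta^{-2}=g(1+g)(1+2g)$. With $w=2$, Eq. (11) gives

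$$
y=\eta g(1+g),\qquad \eta^{-2}=g(1+g)(1+2g)^2=\frac y\eta\Big(1+\frac{4y}\eta\Big).
$$

Thus $y(\eta+4y)=1$. This is the equation of the semicircle law of variance 4, and Theorem 1(a) follows.

### C. The role of criticality

Let $\nu$ be any law with compact support in $(0,\infty)$. Since $t\le\sqrt w$, we have $\delta\to0$ as $\eta\to0$. Equations (10) and (11) show three regimes.

If $h(0)<1$, then $g$ stays bounded and $y=O(\eta)$. If $h(0)>1$, then $g\to\infty$, $s$ has a positive limit, and $y$ grows like $\eta^{-1/3}$. If $h(0)=1$, then $g\to\infty$ and $s\to0$, so $h(s)=1-as+o(s)$ gives $a\delta^2g^3\to1$ and

$$
y\to\tfrac12\sqrt{w/a}.
$$

The tuning (3) therefore separates a vanishing from a diverging density at zero energy. At criticality that density is finite and positive for every such $\nu$, including the elementary case $A=1$.

## V. Slow Modes of the Hopping Matrix

Let $s_1\le s_2\le\dots$ be the singular values of a critical $q$. Put $\xi^{[n]}_k=\sqrt a\,n^{-3/2}s_k^{-2}$ for $k\le n$, and $\xi_k^{[n]}=0$ for $k>n$.

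**Proposition.** *The sequence $\xi^{[n]}$ converges in law in $\ell^1$ to a sequence $\xi$ characterized by (6). Moreover:*

*(i) $\varphi(\theta)=\sum_k\xi_k/(1+\theta\xi_k)$ satisfies $\theta^{1/3}\varphi(\theta)\to1$ in probability as $\theta\to\infty$.*

*(ii) As $t\to\infty$, $\mathbb P(\xi_1>t)\sim c_0t^{-1/2}$ with $c_0>0$, and $\mathbb P(\sum_{k\ge2}\xi_k>t)=O(t^{-2})$.*

*(iii) The largest norm of a row or column of $q^{-1}$ is $O_P(n^{1/4}\sqrt{\log n})$.*

The proof occupies this section. We probe $q^{-1}$ with $p$ Gaussian vectors and compute the law of the response exactly. A related one-vector quantity appears in Fyodorov's work on eigenvector overlaps [18].

### A. An exact formula

Let $\Gamma$ be an independent $n\times p$ standard Gaussian matrix, with $p=2r$, and put $\Psi=q^{-1}\Gamma$. Conditioning on $q$ shows that the density of $\Psi$ is proportional to

$$
\mathbb E\big[\det(q^Tq)^r e^{-\|q\Psi\|_2^2/2}\big]. \tag{12}
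$$

Introduce

$$
R=(1+\Psi\Psi^T/n)^{-1/2},\qquad \Theta=(1+\Psi^T\Psi/n)^{-1},\qquad \Phi=\Psi\Theta^{1/2}.
$$

They satisfy $\Theta=1-\Phi^T\Phi/n$, $R^2=1-\Phi\Phi^T/n$ and $\det R^2=\det\Theta$. In the Gaussian integral (12) substitute $q=q'R$. Since

$$
n\|q+A\|_2^2+\|q\Psi\|_2^2=n\|q'+AR\|_2^2+\|A\Phi\|_2^2,
$$

the expression (12) equals

$$
(\det\Theta)^{n/2+r}\,e^{-\|A\Phi\|_2^2/2}\;\mathbb E\det(X-AR)^{2r}.
$$

For every real $n\times n$ matrix $M$ one has the duality

$$
\mathbb E\det(X+M)^{2r}=\mathbb E_t\prod_{j=1}^r\det(M^TM+t_j), \tag{13}
$$

where $t\in\mathbb R_+^r$ has density proportional to $\Delta(t)^4e^{-n\sum t_j}$. Dualities of this kind are well known [19]; Appendix A gives a short proof. We apply it with

$$
\det(RBR+t)=\det\Theta\,\det(B+t+t\Psi\Psi^T/n)=\det(B+t)\,\det\Big(\Theta+\frac tn\Phi^T(B+t)^{-1}\Phi\Big).
$$

In matrix polar coordinates the radial part of $d\Psi$ is $\det(\Psi^T\Psi)^{(n-p-1)/2}d(\Psi^T\Psi)$, and likewise for $\Phi$. Inversion of $\Theta$ has Jacobian $(\det\Theta)^{-p-1}$. Hence $d\Psi=(\det\Theta)^{-(n+p+1)/2}d\Phi$. The density of $\Phi$ is therefore proportional to

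$$
e^{-\|A\Phi\|_2^2/2}\,\mathbf 1_{\Theta>0}\,(\det\Theta)^{-1/2}\;\mathbb E_t\prod_{j=1}^r\det(B+t_j)\det\Big(\Theta+\frac{t_j}n\Phi^T(B+t_j)^{-1}\Phi\Big). \tag{14}
$$

### B. The large-$n$ limit

Let $\mathbb P_0$ be the Gaussian law given by the first factor of (14). Put $\sigma_n=\sqrt n\,\Theta$ and $t_j=\tau_j/\sqrt n$. Up to normalization, the density of (14) with respect to $\mathbb P_0$ is

$$
\mathcal W_n=\mathbf 1_{\sigma_n>0}(\det\sigma_n)^{-1/2}\int\Delta(\tau)^4\prod_je^{-V_n(\tau_j)}\det\big(\sigma_n+\tau_jL_n(\tau_j)\big)\,d\tau_j,
$$

where

$$
V_n(\tau)=\sqrt n\,\tau-\operatorname{Tr}\log(1+\tau B^{-1}/\sqrt n),\qquad L_n(\tau)=\Phi^T(B+\tau/\sqrt n)^{-1}\Phi/n .
$$

Under $\mathbb P_0$, the matrix $\Phi^T\Phi$ has the law of $\sum_ib_i^{-1}\gamma_i\gamma_i^T$, where $b_i$ are the eigenvalues of $B$. By (3) and the central limit theorem, $\sigma_n$ converges to the Gaussian law with weight $e^{-\operatorname{Tr}\sigma^2/4a}$, and all its moments stay bounded. Also $L_n(\tau)\to a$ in probability and $V_n(\tau)\to a\tau^2/2$.

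We need domination to pass to the limit. The inequality $x-\log(1+x)\ge x^2/(2+2x)$ gives $V_n(\tau)\ge\tau-C$ for large $n$. On $\{\sigma_n>0\}$ we have $\|L_n\|\le\|B^{-1}\|$. Hence

$$
\mathcal W_n\le C\,|\det\sigma_n|^{-1/2}(1+\|\sigma_n\|)^{rp}.
$$

At a symmetric matrix $J$ with eigenvalues $J_l$, the characteristic function of $\sigma_n$ has modulus

$$
\prod_{i,l}\Big(1+\frac{4J_l^2}{nb_i^2}\Big)^{-1/4}\le(1+c\|J\|_2^2/n)^{-n/4}.
$$

So $\sigma_n$ has a uniformly bounded density under $\mathbb P_0$. The function $|\det\sigma|^{-7/8}$ is locally integrable. Hölder's inequality on the shells $m\le\|\sigma_n\|<m+1$, together with the moment bounds, shows that $\mathcal W_n$ is bounded in $L^{3/2}(\mathbb P_0)$.

We may thus take limits, and the normalization of $\mathcal W_n$ tends to a positive number. Rescaling $\tau$ by $\sqrt a$ shows that, under the true law, $\sigma_n/\sqrt a$ converges to (5). Consequently

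$$
\sum_k\xi_k^{[n]}\gamma_k\gamma_k^T\ \overset{\rm law}{=}\ \sqrt a\,n^{-3/2}\Psi^T\Psi=\sqrt a\,(\sigma_n^{-1}-n^{-1/2})\ \longrightarrow\ \sigma^{-1}. \tag{15}
$$

We also obtain (iii). Under $\mathbb P_0$ all entries of $\Phi$ are $O(\sqrt{\log n})$ with probability tending to one. By the $L^{3/2}$ bound the same holds under the true law. Since $\|\Theta^{-1/2}\|=O_P(n^{1/4})$, the largest entry of $\Psi$ is $O_P(n^{1/4}\sqrt{\log n})$. Given $q$, the entry $\Psi_{i1}$ is Gaussian with standard deviation equal to the norm of row $i$ of $q^{-1}$. Its modulus exceeds half that norm with probability above $\frac12$. This bounds the longest row. The columns follow by applying the argument to $q^T$.

### C. From the response to the singular values

We use the parameter space of Olshanski and Vershik [20]. Its points are nonincreasing nonnegative summable sequences $(\xi_k)$ together with a number $\xi_\infty\ge0$. Convergence means convergence of each $\xi_k$, $k<\infty$, and of $|\xi|=\xi_\infty+\sum_k\xi_k$. The sets $\{|\xi|\le C\}$ are compact. Consider

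$$
\ell_\theta(\xi)=e^{-\theta\xi_\infty/2}\prod_k(1+\theta\xi_k)^{-1/2},\qquad\theta\ge0 .
$$

These functions are continuous, because $\xi_k\le|\xi|/k$, and they separate points. Taking Laplace transforms in (15) gives

$$
\mathbb E\prod_{l=1}^p\ell_{\theta_l}(\xi^{[n]})\to\mathbb E\exp\Big(-\frac12\sum_l\theta_l(\sigma^{-1})_{ll}\Big).
$$

Since $\ell_\theta\le(1+\theta|\xi|)^{-1/2}$, taking $\theta$ small proves tightness. The products of the $\ell_\theta$ are bounded, closed under multiplication and separate points, so they determine probability laws. Hence $\xi^{[n]}$ has a unique limit. By orthogonal invariance, that limit is characterized by

$$
Z:=\xi_\infty+\sum_k\xi_k\gamma_k\gamma_k^T\ \overset{\rm law}{=}\ \sigma^{-1}\qquad\text{for all even }p. \tag{16}
$$

Convergence in $\ell^1$ will follow from Scheffé's lemma once we know that $\xi_\infty=0$.

### D. Large singular values

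For the moment, include the summand $\xi_\infty$ in $\varphi$. We let $p\to\infty$ in (16). Appendix B shows that the spectral law of $\sigma/\sqrt p$ tends in probability to a law $\mu$ with

$$
\int\frac{d\mu(x)}{1+6x}=\frac14. \tag{17}
$$

Put $z=6/\sqrt p$, $T=\operatorname{Tr}(Z+z)^{-1}$ and $\theta=p^{3/2}/8$. Then (17) says that $zT/p\to\frac34$, or equivalently $T/\theta\to1$.

Let $Z_k$ be $Z$ without its $k$th term, and put $Y_k=\gamma_k^T(Z_k+z)^{-1}\gamma_k$. The rank-one resolvent formula gives

$$
p-zT=\xi_\infty T+\sum_k\frac{\xi_kY_k}{1+\xi_kY_k}. \tag{18}
$$

Given $Z_k$, the variance of $Y_k$ is at most $2p/z^2$. By interlacing, its mean differs from $T$ by at most $1/z$. Thus $\mathbb E[\,|Y_k-T|\mid\xi\,]\le Cp$.

On $\{T\ge\theta/2\}$, the right side of (18) differs from $T\varphi(T)$ by at most

$$
2\sum_k\frac{\xi_k|Y_k-T|}{1+\theta\xi_k}=O_P\big(p\,\varphi(\theta)\big)=o_P\big(\theta\varphi(\theta)\big).
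$$

Since $\varphi$ decreases and $\theta\varphi(\theta)$ increases, the ratio $T\varphi(T)/\theta\varphi(\theta)$ lies between 1 and $T/\theta$. Therefore

$$
\theta\varphi(\theta)=(1+o_P(1))\,p/4=(1+o_P(1))\,\theta^{2/3}.
$$

Monotonicity extends this from $\theta=p^{3/2}/8$ to all $\theta\to\infty$. It follows that $\xi_\infty=0$ and that every $\xi_k$ is positive. This proves (i), Eq. (6) and the convergence in $\ell^1$.

### E. The smallest singular value

Take $p=2$. By (5), the eigenvalues of $\sigma$ have density

$$
|\sigma_1-\sigma_2|(\sigma_1\sigma_2)^{-1/2}e^{-(\sigma_1^2+\sigma_2^2)/4}
$$

times a polynomial with positive coefficients and a positive constant term. Hence, for some $c_1>0$,

$$
\mathbb P(\lambda_{\max}(Z)>t)\sim c_1t^{-1/2},\qquad \mathbb P(\lambda_{\min}(Z)>t)=O(t^{-2}). \tag{19}
$$

Let $\varrho=\sum_{k\ge2}\xi_k$ and condition on $\xi$. By the Cauchy–Binet formula, $\det Z=\sum_{k<l}\xi_k\xi_l\det(\gamma_k,\gamma_l)^2$. Its mean is $\sum_k\xi_k(|\xi|-\xi_k)\ge|\xi|\varrho$. By Minkowski's inequality, its $L^2$ norm is at most a constant times its mean.

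The Paley–Zygmund inequality now gives $\det Z\ge|\xi|\varrho/2$ with probability at least an absolute constant $c>0$. Markov's inequality gives $\operatorname{Tr}Z\le4|\xi|/c$ with probability at least $1-c/2$. Thus $\lambda_{\min}(Z)\ge c\varrho/8$ with probability at least $c/2$. By (19), $\mathbb P(\varrho>t)=O(t^{-2})$.

The difference $\lambda_{\max}(Z)-\xi_1|\gamma_1|^2$ is nonnegative and has mean at most $2\,\mathbb E\varrho<\infty$. So (19) gives

$$
\mathbb E\,e^{-t/(2\xi_1)}=\mathbb P(\xi_1|\gamma_1|^2>t)\sim c_1t^{-1/2}.
$$

Karamata's Tauberian theorem, applied to the law of $1/\xi_1$, completes the proof of (ii) and of the Proposition.

## VI. Spectral Statistics

### A. Convergence and universality

The argument uses two properties of each block of $Q$. The first is the $\ell^1$ convergence of $\xi^{[n]}$. The second is that, for fixed $k$, the left singular vector $u_k$ has $\|u_k\|_\infty\to0$ in probability.

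For Gaussian $X$ the second property follows from (iii). Indeed, $|u_k(i)|$ is at most $s_k$ times the norm of column $i$ of $q^{-1}$, and $s_k=O_P(n^{-3/4})$ because $\xi_k>0$. Appendix C proves both properties in the setting of Theorem 2(b).

The off-diagonal blocks of $H^{-1}$ in (1) have norm $O_P(N^{3/4})$. Let $U$ be the matrix of left singular vectors of $Q$. Up to an error $O_P(N^{-1/4})$ in norm, $(N\sqrt{w/a}\,H)^{-1}$ is unitarily equivalent to

$$
0\oplus\big(-D_N\,U^TG^{(N)}U\,D_N\big),
$$

where $D_N^2$ is diagonal with entries $(n_j/N)^{3/2}\xi_k^{[n_j]}$. These entries converge in law in $\ell^1$ to those of $D^2$.

Condition on $Q$. The entries of $U^TG^{(N)}U$ have the same covariances as those of $G$, also under hypothesis (a) of Theorem 2. Each is a linear form in independent variables, with coefficients built from the products $u_k(i)u_l(j)$. By Lyapunov's theorem, any fixed finite set of them converges jointly to the corresponding entries of $G$, independently of $D$.

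Now keep only the first $m$ singular vectors of each block. The conditional mean square Hilbert–Schmidt error is at most $C\operatorname{Tr}D_N^2$ times the sum of the omitted entries of $D_N^2$. This tends to zero in probability as $m\to\infty$, uniformly in $N$.

Hence the operators converge in law, in norm, to $-K$, which has the law of $K$. Norm convergence of compact Hermitian operators implies convergence of their nonzero eigenvalues with multiplicities. Taking reciprocals proves Theorem 2, and Theorem 1(c) is the case $w=a=2$.

### B. Wavefunctions

A normalized eigenvector satisfies $\psi=EH^{-1}\psi$. Each component is therefore at most $|E|$ times the norm of a row of $H^{-1}$.

By (iii), the rows of the off-diagonal blocks have norm $O_P(N^{1/4}\sqrt{\log N})$. Given $Q$, a row of $Q^{-1}WQ^{-T}$ is a centered Gaussian vector. Its mean square norm is at most

$$
CN^{-1}\max_i\|\text{row}_i\,Q^{-1}\|^2\,\|Q^{-1}\|_2^2=O_P(N\log N).
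$$

Gaussian tails and a union bound show that all rows have norm $O_P(N^{1/2}\log N)$. This proves Theorem 1(b). The same identity shows that the weight of $\psi$ on the dot is $O_P(N^{-1/2})$.

### C. Level density far from the origin

Put $b_k=\omega^{-3/2}D_k^{-2}$ and $\Pi_\omega=\omega^{-1}\sum_k\delta_{b_k}$. By (i), for every $t>0$,

$$
\int\frac{d\Pi_\omega}{b+t}=\omega^{1/2}\sum_jf_j^{3/2}\varphi^{(j)}\big(t\,(f_j\omega)^{3/2}\big)\ \longrightarrow\ (f_1+f_2)\,t^{-1/3}=t^{-1/3}.
$$

By the continuity theorem for Stieltjes transforms, $(1+b)^{-1}\Pi_\omega$ converges weakly in probability to $(1+b)^{-1}\Pi$, where $\Pi(db)=\frac{\sqrt3}{2\pi}b^{-1/3}db$. Passing to subsequences, we may assume almost sure convergence and condition on $D$.

We have $\omega K=b^{-1/2}(G/\sqrt\omega)\,b^{-1/2}$. Let $\chi(x)=x^2/(1+x^2)$ and

$$
F_\omega=\frac1{d\omega}\operatorname{Tr}\chi(\omega K)=\frac1{d\omega}\sum_{E\in\Lambda_f}\frac{\omega^2}{\omega^2+E^2}.
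$$

We restrict to the sites with $b_k\in I=[\epsilon,\epsilon^{-2}]$ in two steps. The estimates below hold as $\omega\to\infty$ at fixed $\epsilon$.

Deleting the sites with $b_k<\epsilon$ is a perturbation of rank $O(\omega\epsilon^{2/3})$. By interlacing it changes $F_\omega$ by $O(\epsilon^{2/3})$.

Deleting next the sites with $b_k>\epsilon^{-2}$ has mean square Hilbert–Schmidt error at most

$$
C\omega\int_{b\ge\epsilon}\frac{d\Pi_\omega}b\int_{b>\epsilon^{-2}}\frac{d\Pi_\omega}b=O(\omega\epsilon^{1/3}).
$$

Since $\sqrt\chi$ is 1-Lipschitz, the Hoffman–Wielandt inequality shows that $\sqrt{F_\omega}$ changes by $O_P(\epsilon^{1/6})$.

For the remaining matrix use $\chi(x)=1-\operatorname{Re}(1+ix)^{-1}$ and (9), with $w=\Pi(I)$. The truncated $F_\omega$ tends to

$$
\int_I\frac t{b+t}\,d\Pi=t^2,\qquad\text{where}\quad t=\int_I\frac{d\Pi}{b+t}.
$$

As $\epsilon\to0$ this equation becomes $t=t^{-1/3}$, so $t\to1$. Hence $F_\omega\to1$ in probability.

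Replacing $\omega$ by $\omega\sqrt s$ shows that the measure $\omega^{-1}\sum_E\delta_{E^2/\omega^2}$ integrates $1/(x+s)$ to $d\,s^{-1/2}$ in the limit. It therefore converges to $(d/\pi)x^{-1/2}dx$. The mass of $[0,1]$ is $2d/\pi$, which proves Theorem 1(d).

### D. Level statistics near the origin

There is a level in $[-\omega,\omega]$ exactly when $\|K\|\ge1/\omega$. Write $K=K_0+K'$, where $K_0$ consists of the diagonal blocks at the sites carrying $\xi_1^{(1)}$ and $\xi_1^{(2)}$. These blocks are independent. By (ii) and dominated convergence,

$$
\mathbb P(\|K_0\|\ge t)\sim c_0\,\mathbb E\|G_{11}\|^{1/2}\,\big(f_1^{3/4}+f_2^{3/4}\big)\,t^{-1/2}. \tag{20}
$$

The constant is positive in every class, since $G_{11}\ne0$. The remainder obeys

$$
\mathbb E\big[\|K'\|_2^2\mid D\big]\le C\big(|\xi^{(1)}|\varrho^{(1)}+|\xi^{(2)}|\varrho^{(2)}+|\xi^{(1)}||\xi^{(2)}|\big).
$$

By (ii), $|\xi|$ has all moments of order below $\frac12$, and $\varrho$ has all moments of order below 2. Each term on the right thus has a finite moment of order $\frac38$: the first two by Hölder's inequality, since $\frac38<\frac25$, and the last by independence.

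Jensen's inequality gives $\mathbb E\|K'\|^{3/4}<\infty$. Hence $\mathbb P(\|K'\|>\epsilon t)=o(t^{-1/2})$ for every $\epsilon>0$, and (20) also holds for $K$. This is (8), and the proof of Theorem 1 is complete.

## VII. Conclusions

We have shown that symmetry, delocalization and an analytic positive density of states do not determine the level statistics of a Gaussian mean-field Hamiltonian. Each of the ten symmetry classes contains a continuum of ensembles with the same semicircle law and with mutually different statistics at the band center. None of these statistics can be assembled from the standard ten. All share the exponent $\frac12$ in (8), which comes from the lowest singular value of the real hopping matrix.

Several questions remain open. (i) Equations (5)–(7) determine $\Lambda_f$, but we have no closed form for its correlation functions. (ii) We expect Wigner–Dyson correlations far from the origin, but have proved only the asymptotic density. (iii) We do not know whether a counterexample exists without a critical tuning. (iv) A classification of all limits at energies of finite positive density is still missing.

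Finally, it is easy to see how these systems escape Cartan's scheme. The Hamiltonians of a symmetry class are closed under double commutators, as the tangent space of a symmetric space must be. The Hamiltonians (1) are not. Commuting the dot term twice with the hopping term produces $-2Q^TWQ$ in the empty block. The vanishing of that block is a linear constraint that no symmetry enforces, and yet it changes the level statistics.

## Appendix A: The Duality

Let $x_i$ be the eigenvalues of $M^TM$, and put $F(M,t)=\prod_{i,j}(x_i+t_j)$. On symmetric functions of the $x_i$, half the Laplacian in $M$ acts as the Wishart generator

$$
\mathcal L_x=\sum_i\Big[2x_i\partial_i^2+\Big(1+\sum_{l\ne i}\frac{2x_i}{x_i-x_l}\Big)\partial_i\Big].
$$

Define $\mathcal L_t=\Delta(t)^{-4}\sum_j\partial_j\,t_j\Delta(t)^4\partial_j$, and write $e_{ij}=(x_i+t_j)^{-1}$. Symmetrizing the singular terms gives

$$
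\frac{\mathcal L_xF}F=\sum_{i,j}e_{ij}+2\sum_i\sum_{j\ne j'}x_ie_{ij}e_{ij'}+\sum_j\sum_{i\ne i'}t_je_{ij}e_{i'j}=\frac{\mathcal L_tF}F .
$$

The two operators commute and lower the degree of symmetric polynomials. Hence

$$
\mathbb EF(M+X,t)=e^{\mathcal L_x/n}F=e^{\mathcal L_t/n}F,
$$

where the exponential series are finite.

If $v$ is a symmetric homogeneous polynomial of degree $m$, integration by parts gives $\mathbb E_t\mathcal L_tv=nm\,\mathbb E_tv$. Iterating, $\mathbb E_tv=(e^{\mathcal L_t/n}v)(0)$. Setting $t=0$ above proves (13).

## Appendix B: The Coulomb Gas

We first construct $\mu$. Let $x_+=3\sqrt3/2$, and let $u(x)$ be the root of $u-u^3=1/x$ that tends to 1 at infinity. The possible branch points are $0$ and $\pm x_+$. On the negative axis $u>1$ is a simple root, so $u$ is analytic off $[0,x_+]$.

Put $\mathcal C(x)=1/u-u$. It behaves as $1/x$ at infinity and is $O(|x|^{-1/3})$ at zero. On $(0,x_+)$ the boundary values of $u$ are the two nonreal roots, so $\operatorname{Im}\mathcal C(x+i0)$ does not vanish there. By Cauchy's formula, $\mathcal C(x)=\int d\mu(y)/(x-y)$ for a probability measure $\mu$ on $[0,x_+]$ with density $O(x^{-1/3})$. Since $x\,\mathcal C(x)=u^{-2}$ and $u(-\frac16)=2$, Eq. (17) holds.

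Regard (5) as a joint law of the eigenvalues $\sqrt p\,x_i$ of $\sigma$ and of the variables $\tau_j=\sqrt p\,y_j$. Its density is proportional to $\prod_ix_i^{-1/2}e^{-p^2\mathcal I}$, where $\mathcal I$ is evaluated at the two empirical measures with self-interactions omitted. Here

$$
\mathcal I(\mu_1,\mu_2)=\frac14\int x^2\,d(\mu_1+\mu_2)+\frac12\mathcal E(\mu_1)+\frac12\mathcal E(\mu_2)-\frac12\iint\log(x+y)\,d\mu_1d\mu_2,
$$

and $\mathcal E(\kappa)=-\iint\log|x-y|\,d\kappa\,d\kappa$.

We claim that $(\mu,\mu)$ is the unique minimizer. The first variation in either argument is a function $\mathcal U$ with

$$
2\,\mathcal U'(x)=x-2\operatorname{Re}\mathcal C(x)+\mathcal C(-x).
$$

The values of $1/u-u$ at the three roots sum to $x$, and the negative root contributes $-\mathcal C(-x)$. Thus $\mathcal U'=0$ on $(0,x_+)$. For $x>x_+$ there are two positive roots, and $u(x)$ is the larger. Since $1/u-u$ decreases, $\mathcal U'>0$ there. So the first variation is nonnegative.

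For increments $\kappa_1,\kappa_2$ of zero mass, the quadratic term is

$$
\tfrac14\big[\mathcal E(\kappa_1)+\mathcal E(\kappa_2)+\mathcal E(\kappa_1+\check\kappa_2)\big],
$$

where $\check\kappa_2$ is the reflection of $\kappa_2$ in the origin. The logarithmic energy is strictly positive on nonzero measures of zero mass, which proves the claim.

Convergence follows by the argument of Ben Arous and Guionnet [21]. Jensen's inequality, with all points sampled independently from $\mu$, bounds the partition function below by $\exp(-p^2\mathcal I(\mu,\mu)-O(p))$.

For the upper bound, define $\mathcal I_\epsilon$ by replacing each $-\log$ by $\min(-\log,1/\epsilon)$, and the coefficient $\frac14$ by $\frac14-\epsilon$. The integral over a closed set $\mathcal F$ of pairs of measures is at most $\exp(-p^2\inf_{\mathcal F}\mathcal I_\epsilon+O_\epsilon(p))$. The functionals $\mathcal I_\epsilon$ have compact sublevel sets and increase to $\mathcal I$, so their infima on $\mathcal F$ increase to that of $\mathcal I$. Every closed set not containing $(\mu,\mu)$ therefore has probability tending to zero.

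## Appendix C: Non-Gaussian Hopping

Let $q=X-1$ be as in Theorem 2(b). We follow the comparison method of Cipolloni, Erdős and Schröder [13]. For fixed $\theta>0$ put $\delta=\sqrt\theta\,n^{-3/4}$ and

$$
\mathcal G=\begin{pmatrix}-i\delta&q\\ q^T&-i\delta\end{pmatrix}^{-1},\qquad
\varphi_n(\theta)=\sum_k\frac{\xi_k^{[n]}}{1+\theta\xi_k^{[n]}}=\frac{\operatorname{Im}\operatorname{Tr}\mathcal G}{2\sqrt\theta\,n^{3/4}} .
$$

We use the local law [13, Proposition 1 and Eqs. (10)–(12)]. For any $\epsilon>0$, outside an event of probability smaller than any power of $1/n$,

$$
\mathcal G_{xy}=O(n^{-1/4+\epsilon})\quad\text{if }|x-y|\ne n,\qquad \mathcal G_{xy}=O(1)\quad\text{if }|x-y|=n. \tag{21}
$$

It applies uniformly to $X_t=e^{-t/2}X+\sqrt{1-e^{-t}}\,X'$, where $X'$ is an independent Gaussian matrix. By the resolvent expansion, (21) persists when one entry is changed by at most $n^{-1/2+\epsilon}$.

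The Ward identity gives $(\mathcal G^2)_{xy}=O(n^{1/2+\epsilon})$. The $m$th derivative of $\operatorname{Tr}\mathcal G$ in $X_{ij}$ is a sum of products of one entry of $\mathcal G^2$ and $m-1$ entries of $\mathcal G$, all with indices in $\{i,j+n\}$. Thus $\partial_{ij}^m\varphi_n=O(n^{-m/4+m\epsilon})$ for $i\ne j$, and it is $O(1)$ for $i=j$.

Let $F$ be a smooth compactly supported function of finitely many values $\varphi_n(\theta)$. Differentiate $\mathbb EF(X_t)$, integrate by parts in $X'$, and expand in each entry of $X$. The first- and second-order terms cancel, leaving

$$
\Big|\frac d{dt}\mathbb EF(X_t)\Big|\le Ce^{-3t/2}\,n^{-3/2}\big(n^2\,n^{-3/4+3\epsilon}+n\big).
$$

The exceptional event is negligible because $\|\mathcal G\|\le1/\delta$. Integrating in $t$ shows that the finite-dimensional laws of $\varphi_n$ converge to those of $\varphi$, as in the Gaussian case.

Put $\lambda_k=1/\xi_k^{[n]}$. The functions $(1+\lambda)/(\theta+\lambda)$ span a dense subspace of $C[0,\infty]$. Hence the finite measures $\sum_k(1+\lambda_k)^{-1}\delta_{\lambda_k}$ converge in law on $[0,\infty]$. The limit has no mass at $0$ or $\infty$, which gives $\xi^{[n]}\to\xi$ in law in $\ell^1$.

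Finally, taking $\theta=1$,

$$
|u_k(i)|^2\le\frac{s_k^2+\delta^2}{\delta}\operatorname{Im}\mathcal G_{ii}=O_P(n^{-1+\epsilon})
$$

uniformly in $i$. These are the two properties used in Sec. VI A.
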